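\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=27mm, bottom=27mm, left=22mm, right=22mm]{geometry}
\usepackage{cite}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\CAN}{CAN}

\title{The probabilistic bound for covering arrays is far from sharp over large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covering array number $\CAN(t,k,q)$ is the least size of a family of hash functions from a $k$-element set to a $q$-element set that contains an extension of every assignment of values to $t$ points. For fixed $t\ge3$, the Fredman--Koml\'os argument gives a lower bound of order $q^{t-1}\log k$. The probabilistic upper bound has order $q^t\log k$, and linear inner codes reduce it by a factor of order $\log q$. We prove that
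\[ \CAN(t,k,q)\le 2^{70t(\log_2q)^{2/3}}\,q^{t-1}(q+\log_2k)\]
for all $k\ge t\ge2$ and $q\ge2$. For each fixed $t$, this determines $\CAN(t,k,q)$ up to a factor $q^{o(1)}$ as $q\to\infty$, uniformly in $k$. In this regime, the optimal rate exceeds the probabilistic bound by a factor $q^{1-o(1)}$, and $q^{t+o(1)}$ functions suffice for $2^q$ points. The construction is deterministic and takes time polynomial in $k$ and $q$ for fixed $t$. It uses concatenation with additive inner codes, which are built recursively from Behrend's spheres and coverings by subspaces.
\end{abstract}

\section{Introduction}

Let $q,t\ge2$ be integers, and let $[q]=\{1,\ldots,q\}$. A code $C\subseteq[q]^N$ with at least $t$ words is \emph{$t$-covering} if, for any distinct $c_1,\ldots,c_t\in C$ and any $(a_1,\ldots,a_t)\in[q]^t$, some coordinate $i$ satisfies $(c_{1,i},\ldots,c_{t,i})=(a_1,\ldots,a_t)$. The matrix whose columns are the codewords is then a \emph{covering array of strength $t$}. Its $N$ rows form a family of hash functions on $C$. In a perfect hash family, any $t$ points receive distinct values under some function, whereas here the values may be prescribed. Covering arrays are also known as universal sets and as families of $t$-wise qualitatively independent partitions. They are used in interaction testing \cite{Colbourn2004} and in derandomization \cite{NSS1995}.

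For $k\ge t$, let $\CAN(t,k,q)$ be the least length of a $t$-covering code with $k$ words. The corresponding asymptotic rate is
\[ \rho_t(q)=\limsup_{k\to\infty}\frac{\log_2k}{\CAN(t,k,q)}.\]
Gargano, K\"orner and Vaccaro \cite{GKV1993} proved that $\rho_2(q)=2/q$. For $t\ge3$, even the exponent of $q$ in $\rho_t(q)$ has been unknown.

\subsection{Bounds and the concatenation method}

The known bounds for covering arrays run parallel to those for perfect hashing, which we recall first. The optimal rate $R_q$ of perfect $q$-hash codes satisfies
\begin{equation}\label{eq:hash}
B_q:=-\frac{\log_2(1-p_q)}{q-1}\le R_q\le qp_q,\qquad p_q=\frac{q!}{q^q},
\end{equation}
by the work of Fredman and Koml\'os \cite{FK1984}. The lower bound is probabilistic. For the upper bound, one fixes all but two codewords and applies Hansel's lemma \cite{Hansel1964} to the remaining pair. K\"orner and Marton \cite{KM1988} improved the lower bound for $q=3$ by concatenation; see \cite{YZ2026,SG2026} for recent progress in this case. Xing and Yuan \cite{XY2023} allowed inner codes that fail on some tuples, and thereby improved it for all large $q$. Li and Shi \cite{LS2026} proved that $R_q>B_q$ for every $q\ge3$. Using long additive inner codes, they obtained the increment $\exp(-(2+o(1))q)$, and they asked how large the increment can be. For large $q$, all these gains are exponentially small compared with $B_q$. This raises the question whether concatenation can recover a substantial part of a gap of Fredman--Koml\'os type. We answer it for covering arrays of fixed strength.

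For covering arrays, the two arguments behind \eqref{eq:hash} give
\begin{equation}\label{eq:classical}
\beta_t(q):=-\frac{\log_2(1-q^{-t})}{t-1}\le\rho_t(q)\le\frac2{q^{t-1}}.
\end{equation}
For the lower bound, see Godbole, Skipper and Sunley \cite{GSS1996}; the binary case was studied earlier by Kleitman and Spencer \cite{KS1973}. The upper bound follows from the standard inequality
\begin{equation}\label{eq:lower}
\CAN(t,k,q)\ge\max\Bigl\{q^t,\ \tfrac12q^{t-1}\log_2(k-t+2)\Bigr\},
\end{equation}
whose proof we recall in Section~\ref{sec:lower}. For fixed $t$, the two sides of \eqref{eq:classical} differ by a factor of order $q$.

The refinements of the probabilistic argument in \cite{FS2017,SC2017} do not change this order. An unbounded gain comes from the covering perfect hash families of Sherwood, Martirosyan and Colbourn \cite{SMC2006}. They amount to concatenation with the inner code of length $q^t$ whose coordinates are the linear forms on $\F_q^t$. Analysing this construction, Colbourn, Lanus and Sarkar \cite{CLS2018} and Das and M\'esz\'aros \cite{DM2018} obtained
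\begin{equation}\label{eq:linear}
\rho_t(q)\ge(1-o(1))\frac{\log_2q}{(t-1)q^t}\qquad(t\text{ fixed},\ q\to\infty).
\end{equation}
We know of no earlier lower bound of larger order for any $t\ge3$.

\subsection{Main results}

Our main theorem shows that \eqref{eq:lower} has the correct exponent of $q$ for every fixed strength.

\begin{theorem}\label{thm:main}
For all integers $k\ge t\ge2$ and $q\ge2$,
\begin{equation}\label{eq:main}
\CAN(t,k,q)\le2^{70t(\log_2q)^{2/3}}\,q^{t-1}(q+\log_2k).
\end{equation}
For each fixed $t$, a covering array satisfying this bound can be constructed deterministically in time polynomial in $k$ and $q$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Fix $t\ge2$. As $q\to\infty$, we have
\[ \CAN(t,k,q)=q^{t-1+o(1)}(q+\log_2k)\]
uniformly over all $k\ge t$. In particular,
\[ \rho_t(q)=q^{1-t-o(1)},\qquad \frac{\rho_t(q)}{\beta_t(q)}=q^{1-o(1)}\qquad\text{and}\qquad\CAN(t,2^q,q)=q^{t+o(1)}.\]
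\end{corollary}

An array with only $t$ columns already needs $q^t$ rows. By the last formula, exponentially many columns can be added at the cost of a factor $q^{o(1)}$. With this number of rows, the constructions behind \eqref{eq:classical} and \eqref{eq:linear} guarantee only $\exp(q^{o(1)})$ columns. We have not optimized the constant $70$, and \eqref{eq:main} improves the earlier bounds only when $q$ is very large in terms of $t$.

We deduce Theorem~\ref{thm:main} from a result on linear maps over $\F_2$. Call a family $\Phi$ of linear maps $\F_2^n\to\F_2^r$ \emph{$t$-universal} if, for every subspace $W\le\F_2^n$ of dimension at most $t$, every linear map $W\to\F_2^r$ is the restriction of a member of $\Phi$. Let $U_t(n,r)$ be the least size of such a family.

\begin{theorem}\label{thm:linear}
For all positive integers $t$, $n$ and $r$,
\[ U_t(n,r)\le2^{40tr^{2/3}}\,2^{(t-1)r}(2^r+n).\]
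\end{theorem}

For fixed $t$ and all $n\ge t$, this is sharp up to a factor $2^{o(r)}$. It matters that the maps are linear over $\F_2$ only. Remark~\ref{rem:jamison} shows that forms which are linear over the whole alphabet cannot achieve such a bound.

Table~\ref{tab:rates} compares the three inner codes. Concatenation with an inner code of length $\ell$ and failure probability $F$ gives the rate $-\log_2F/(\ell(t-1))$; compare \cite[Lemma 2.3]{XY2023}. Here $F$ is the probability that $t$ random inner words miss a given tuple of values. Our inner code is only slightly longer than the linear one, but it fails far less often.

\begin{table}[t]
\centering
\caption{Bounds on $\rho_t(q)$ for fixed $t\ge3$ as $q\to\infty$.}
\label{tab:rates}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Inner length & Failure probability & Rate\\
\midrule
Probabilistic bound \eqref{eq:classical} & $1$ & $1-q^{-t}$ & $\Theta(q^{-t})$\\
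\cite{CLS2018,DM2018}, \eqref{eq:linear} & $q^t$ & $\Theta(1/q)$ & $\Theta(q^{-t}\log q)$\\
Theorem~\ref{thm:main} & $q^{t+o(1)}$ & $\exp(-q^{1-o(1)})$ & $q^{1-t-o(1)}$\\
\midrule
Upper bound \eqref{eq:classical} & & & $2q^{1-t}$\\
\bottomrule
\end{tabular}
\end{table}

The construction starts from an idea of Gargano, K\"orner and Vaccaro \cite{GKV1993,GKV1994}: the first and the last place at which two words differ can serve two different requirements. We arrange the variables in a box of higher dimension and let each point of a Behrend sphere \cite{Behrend1946} specify a direction in which to look for the first difference. For three or more words, this alone does not work, because the words need not all diverge at the same place. We therefore divide the variables into blocks and distinguish two cases. If some block reveals a proper nonzero part of the subspace $W$, then the problem splits into two problems of smaller strength. A related case distinction underlies the Roux-type recursions \cite{CMTW2006}. Otherwise, every block that is nonzero on $W$ determines it completely, and we can pass to a single block \emph{and to a smaller alphabet at the same time}. The reduction of the alphabet pays almost the entire cost of locating the block.

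The paper is organized as follows. Section~\ref{sec:prelim} contains the concatenation inequality and two combinatorial tools. Section~\ref{sec:inner} constructs the inner codes. We prove Theorems~\ref{thm:main} and~\ref{thm:linear} in Section~\ref{sec:proofs} and Corollary~\ref{cor:rate} in Section~\ref{sec:lower}. Section~\ref{sec:remarks} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Unless another field is named, subspaces, dimensions and linear maps are taken over $\F_2$. The function $U_t(n,r)$ is nondecreasing in $n$ and in $r$. Indeed, a universal family remains universal when its members are restricted to a subspace or are followed by a fixed linear surjection.

\subsection{The concatenation inequality}

We record the probabilistic bound and the concatenation step for universal families. Both arguments are standard. We give them in greedy form, which is used for the algorithmic part of Theorem~\ref{thm:main}.

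\begin{lemma}\label{lem:random}
For all positive integers $t$, $n$ and $r$, we have $U_t(n,r)\le t(n+r)2^{tr}$.
\end{lemma}

\begin{proof}
Consider the pairs $(W,f)$ with $\dim W\le t$ and $f\colon W\to\F_2^r$ linear. Each pair is determined by $t$ vectors spanning $W$ together with their images, so there are at most $2^{t(n+r)}$ pairs. A uniformly random linear map $\F_2^n\to\F_2^r$ extends a given $f$ with probability at least $2^{-tr}$. Hence we can choose maps one at a time so that each handles at least this fraction of the remaining pairs. After $t(n+r)2^{tr}$ steps, at most $(2/e)^{t(n+r)}<1$ pairs remain.
\end{proof}

\begin{lemma}\label{lem:concat}
If $m\ge2t$, then for all positive integers $n$ and $r$,
\[ U_t(n,r)\le\Bigl(1+\frac{2tn}m\Bigr)U_t(m,r).\]
\end{lemma}

\begin{proof}
Let $\cW$ be any collection of subspaces of $\F_2^n$ of dimension at most $t$. There are at most $2^t|\cW|$ pairs $(W,x)$ with $W\in\cW$ and $0\ne x\in W$. By averaging, for any set of such pairs, some linear form is nonzero on $x$ for at least half of them. Choosing $m$ forms in turn, we obtain a linear map $\alpha\colon\F_2^n\to\F_2^m$ that fails to be injective on at most $2^{t-m}|\cW|\le2^{-m/2}|\cW|$ members of $\cW$.

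There are at most $2^{tn}$ subspaces of dimension at most $t$. Repeating the preceding step on the subspaces that remain, we find at most $\lfloor2tn/m\rfloor+1$ maps $\alpha$ such that each of these subspaces is mapped injectively by one of them.

Let $\Psi$ be a $t$-universal family of maps $\F_2^m\to\F_2^r$. If $\alpha$ is injective on $W$ and $f\colon W\to\F_2^r$ is linear, then some $\psi\in\Psi$ extends the map $f\circ(\alpha|_W)^{-1}$ on $\alpha(W)$. Then $\psi\circ\alpha$ extends $f$. Thus the compositions $\psi\circ\alpha$ form a $t$-universal family.
\end{proof}

\subsection{Isolating words}

\begin{definition}
A set $\cI\subseteq([K]\cup\{*\})^B$ of words is \emph{isolating} if, for every nonempty $Z\subseteq[B]$ and every label $\kappa\in[K]$, there are $w\in\cI$ and $z\in Z$ such that
\[ w_z=\kappa\qquad\text{and}\qquad w_{z'}=*\quad\text{for all }z'\in Z\setminus\{z\}.\]
\end{definition}

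The $BK$ words with exactly one entry different from $*$ form an isolating set. The next lemma replaces the factor $B$ by $B^{o(1)}$, using lattice points on a sphere as in \cite{Behrend1946}.

\begin{lemma}\label{lem:isolate}
Let $u\ge1$ be an integer, let $B=2^{u^2}$, and let $K\ge B$. Then there is an isolating set $\cI\subseteq([K]\cup\{*\})^B$ with $|\cI|\le2^{4u}K$.
\end{lemma}

\begin{proof}
Identify the positions with the box $Q=\{0,\ldots,2^u-1\}^u\subseteq\Z^u$, which has $B$ points. The squared Euclidean norm takes at most $u4^u$ values on $Q$. Hence there is a set $A\subseteq Q$ of at least $B/(u4^u)$ points of equal norm. Let $g=\lceil K/|A|\rceil$. Since $K\ge B$, we have $g\le(u4^u+1)K/B$. Choose maps $\lambda_1,\ldots,\lambda_g\colon A\to[K]$ whose images together cover $[K]$.

For $i\in[g]$ and $y\in Q+A$, define a word $w(i,y)$ by
\[ w(i,y)_z=\begin{cases}\lambda_i(y-z),&y-z\in A,\\ *,&y-z\notin A,\end{cases}\qquad z\in Q.\]
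Let $\cI$ be the set of these words. Since $|Q+A|\le2^uB$, we have
\[ |\cI|\le2^u(u4^u+1)K\le2^{3u}(u+1)K\le2^{4u}K.\]

Let $Z\subseteq Q$ be nonempty and let $\kappa\in[K]$. Write $\kappa=\lambda_i(a)$ with $a\in A$, choose $z\in Z$ maximizing $\langle a,z\rangle$, and let $w=w(i,z+a)$. Then $w_z=\kappa$. Suppose that $z'\in Z$ and $w_{z'}\ne*$. Then $a+z-z'\in A$, and therefore
\[ \|a\|^2=\|a+z-z'\|^2=\|a\|^2+2\langle a,z-z'\rangle+\|z-z'\|^2.\]
The inner product is nonnegative by the choice of $z$. Hence $z'=z$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:isolate} already handles one-dimensional subspaces. Let $r=u^2$ and $B=K=2^r$, and identify the labels with the elements of $\F_2^r$. Taking $Z$ to be the support of a nonzero vector $x\in\F_2^B$, we see that the maps $x\mapsto\sum_{b:\,w_b\ne*}x_bw_b$ with $w\in\cI$ form a $1$-universal family. Thus $U_1(2^r,r)\le2^{r+4\sqrt r}$. Families of words whose differences take every value were studied by Alon and Alweiss \cite{AA2020} using the method of \cite{GKV1993}.
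\end{remark}

\subsection{Covering by subspaces}

The labels in our construction will be subspaces of the alphabet. We use the following known covering, obtained by field reduction; see \cite{EV2011} for coverings of this type.

\begin{lemma}\label{lem:cover}
Let $c,s\ge1$, let $B=2^c$, and let $K=1+B+\cdots+B^s$. If $r\ge c(s+1)$, then there are subspaces $H_1,\ldots,H_K\le\F_2^r$ of dimension $r-c$ such that every subspace of dimension at most $s$ lies in one of them.
\end{lemma}

\begin{proof}
Fix an $\F_2$-linear surjection $\sigma\colon\F_2^r\to\F_B^{s+1}$. The space $\F_B^{s+1}$ has exactly $K$ linear hyperplanes over $\F_B$, and we let $H_1,\ldots,H_K$ be their preimages. Each has index $B$ and hence dimension $r-c$. If $\dim V\le s$, then the $\F_B$-span of $\sigma(V)$ has $\F_B$-dimension at most $s$, so it lies in one of the hyperplanes.
\end{proof}

\section{The inner codes}\label{sec:inner}

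In this section, we construct $t$-universal families of size close to $2^{tr}$ on spaces of dimension close to $2^r$. We first prove a recursion that multiplies both the dimension $n$ and the alphabet size $2^r$ by the same factor $B$, and then we solve it.

\subsection{A recursion for universal families}

\begin{theorem}\label{thm:recursion}
Let $u$, $s$ and $n$ be positive integers, and let $c=u^2$ and $B=2^c$. If $r\ge c(s+1)$, then
\begin{equation}\label{eq:recursion}
U_s(Bn,r)\le2^{4u+1}B^s\,U_s(n,r-c)+B\sum_{i=1}^{s-1}U_i(Bn,r)\,U_{s-i}(n,r).
\end{equation}
\end{theorem}

\begin{proof}
Write $\F_2^{Bn}=(\F_2^n)^B$, and let $\pi_1,\ldots,\pi_B$ be the projections onto the blocks. For any parameters, let $\Phi_i(n',r')$ denote an $i$-universal family of maps $\F_2^{n'}\to\F_2^{r'}$ of minimum size.

Let $H_1,\ldots,H_K$ be given by Lemma~\ref{lem:cover}, and fix linear isomorphisms $\iota_\kappa\colon\F_2^{r-c}\to H_\kappa$. Since $B\le K\le2B^s$, Lemma~\ref{lem:isolate} provides an isolating set $\cI\subseteq([K]\cup\{*\})^B$ with $|\cI|\le2^{4u+1}B^s$. Our family consists of the maps
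\begin{equation}\label{eq:first}
\sum_{b:\,w_b\ne*}\iota_{w_b}\circ\psi\circ\pi_b,\qquad w\in\cI,\quad\psi\in\Phi_s(n,r-c),
\end{equation}
together with the maps
\begin{equation}\label{eq:second}
\varphi+\psi\circ\pi_b,\qquad b\in[B],\quad1\le i\le s-1,\quad\varphi\in\Phi_i(Bn,r),\quad\psi\in\Phi_{s-i}(n,r).
\end{equation}
In \eqref{eq:first}, the same $\psi$ is used in every block. Hence the number of maps is at most the right-hand side of \eqref{eq:recursion}.

Let $W\le\F_2^{Bn}$ have dimension at most $s$, and let $f\colon W\to\F_2^r$ be linear. We show that one of these maps extends $f$. We may assume that $W\ne\{0\}$.

\smallskip
\emph{Case 1: for some $b$, the restriction $\pi_b|_W$ is neither zero nor injective.}
Let $W_0=W\cap\ker\pi_b$ and $i=\dim W_0$. Then $1\le i\le s-1$ and $\dim\pi_b(W)\le s-i$. Choose $\varphi\in\Phi_i(Bn,r)$ that agrees with $f$ on $W_0$. The map $f-\varphi|_W$ vanishes on the kernel of $\pi_b|_W$, so it equals $f'\circ\pi_b|_W$ for a linear map $f'\colon\pi_b(W)\to\F_2^r$. Choose $\psi\in\Phi_{s-i}(n,r)$ extending $f'$. Then the map \eqref{eq:second} extends $f$.

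\smallskip
\emph{Case 2: every restriction $\pi_b|_W$ is zero or injective.}
Let $Z$ be the set of blocks $b$ for which $\pi_b|_W$ is injective. It is nonempty because $W\ne\{0\}$. Since $\dim f(W)\le s$, there is a label $\kappa$ with $f(W)\subseteq H_\kappa$. Choose $w\in\cI$ and $z\in Z$ such that $w_z=\kappa$ and $w_b=*$ for all $b\in Z\setminus\{z\}$. The linear map
\[ \iota_\kappa^{-1}\circ f\circ(\pi_z|_W)^{-1}\colon\pi_z(W)\longrightarrow\F_2^{r-c}\]
is well defined, and some $\psi\in\Phi_s(n,r-c)$ extends it. Now evaluate \eqref{eq:first} at $x\in W$. The blocks outside $Z$ contribute zero, since $\pi_b(x)=0$ for them. The blocks in $Z\setminus\{z\}$ do not occur in the sum. Only the term $\iota_\kappa(\psi(\pi_z(x)))=f(x)$ remains, so the map \eqref{eq:first} extends $f$.
\end{proof}

The factor $B^s$ in \eqref{eq:recursion} is exactly the ratio between the counting bounds $2^{sr}$ and $2^{s(r-c)}$. Thus, relative to these bounds, Case~2 loses only a factor $2^{4u+1}=B^{o(1)}$. Case~1 loses a factor $B$, but it lowers the strength, and a problem of strength $s$ can be split only $s-1$ times.

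\subsection{Solving the recursion}

\begin{lemma}\label{lem:solve}
Let $t,u\ge1$ and $j\ge0$ be integers, and let $c=u^2$. Then
\[ U_t\bigl(2^{cj},c(j+t)\bigr)\le2^{tc(j+t)}\cdot2^{t(c+3+(4u+1)j)}.\]
\end{lemma}

\begin{proof}
Let $B=2^c$, $E=2^{4u+1}$ and $r_j=c(j+t)$. For $1\le s\le t$, define
\[ a_s(j)=2^{-sr_j}\,U_s(B^j,r_j).\]
There are only $2^{r_0}$ linear maps $\F_2\to\F_2^{r_0}$, so $a_s(0)\le1$. For $j\ge1$, we have $r_j\ge c(s+1)$ and $r_j-c=r_{j-1}$. Theorem~\ref{thm:recursion} and monotonicity in $n$ therefore give
\begin{equation}\label{eq:normalized}
a_s(j)\le E\,a_s(j-1)+B\sum_{i=1}^{s-1}a_i(j)\,a_{s-i}(j).
\end{equation}

Let $\gamma_1=1$ and $\gamma_s=\sum_{i=1}^{s-1}\gamma_i\gamma_{s-i}$ for $s\ge2$. These are the Catalan numbers, and $1\le\gamma_s\le4^{s-1}$. We claim that
\begin{equation}\label{eq:claim}
a_s(j)\le\gamma_s(2B)^{s-1}E^{sj}.
\end{equation}
We use induction on $s$ and, for fixed $s$, on $j$. The claim holds for $j=0$. For $s=1$, the sum in \eqref{eq:normalized} is empty, so $a_1(j)\le E^j$. Let $s\ge2$ and $j\ge1$. By the induction hypothesis, the first term in \eqref{eq:normalized} is at most
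\[ E^{1-s}\gamma_s(2B)^{s-1}E^{sj}\le\tfrac12\gamma_s(2B)^{s-1}E^{sj},\]
and the second is at most
\[ B(2B)^{s-2}E^{sj}\sum_{i=1}^{s-1}\gamma_i\gamma_{s-i}=\tfrac12\gamma_s(2B)^{s-1}E^{sj}.\]
This proves \eqref{eq:claim}. In particular, $a_t(j)\le(8B)^tE^{tj}$, which is the asserted bound.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:linear}}\label{sec:proofs}

We choose $u$ so that the two losses in Lemma~\ref{lem:solve} have the same order, and then apply the concatenation inequality.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $u=\lceil r^{1/3}\rceil$, $c=u^2$ and $h=\lceil r/c\rceil$. Then
\[ h\le u,\qquad r\le ch<r+c\qquad\text{and}\qquad c\le4r^{2/3}.\]
It suffices to prove that
\begin{equation}\label{eq:goal}
U_t(n,r)\le2^{10tc}\,2^{(t-1)r}(2^r+n).
\end{equation}

Suppose first that $h\le2t$. Then $r\le2tc$, and hence $t2^r\le2^{3tc}$. By Lemma~\ref{lem:random},
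\[ U_t(n,r)\le t2^r\cdot2^{(t-1)r}(n+r)\le2^{3tc}\,2^{(t-1)r}(2^r+n).\]

Now suppose that $h>2t$, so that $u\ge3$. Let $j=h-t$ and $m=2^{cj}$. Since $j>t$, we have $m\ge2t$. Moreover, $c+3\le2c$ and $(4u+1)j\le5u^2=5c$. By monotonicity and Lemma~\ref{lem:solve},
\begin{equation}\label{eq:inner}
U_t(m,r)\le U_t(m,ch)\le2^{tch+7tc}\le2^{tr+8tc}.
\end{equation}
Since $m\ge2^{r-tc}$ and $2t\le2^{tc}$, we also have
\[ 1+\frac{2tn}m\le2^{2tc}\,\frac{2^r+n}{2^r}.\]
Lemma~\ref{lem:concat} now gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=\lceil\log_2q\rceil$, $d=\lceil\log_2k\rceil$ and $n=td$. Choose a $k$-element set $X\subseteq\F_{2^d}$, and for $\xi\in X$ let
\[ x_\xi=(1,\xi,\ldots,\xi^{t-1})\in\F_{2^d}^{\,t}\cong\F_2^n.\]
By the Vandermonde determinant, any $t$ of these vectors are linearly independent over $\F_{2^d}$, and hence over $\F_2$. Fix a surjection $\tau\colon\F_2^r\to[q]$ and a $t$-universal family $\Phi$ of maps $\F_2^n\to\F_2^r$. Associate with $\xi\in X$ the word
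\[ c_\xi=\bigl(\tau(\varphi(x_\xi))\bigr)_{\varphi\in\Phi}.\]

Let $\xi_1,\ldots,\xi_t\in X$ be distinct, and let $a_1,\ldots,a_t\in[q]$. By linear independence, there is a linear map $f$ on the span of $x_{\xi_1},\ldots,x_{\xi_t}$ with $\tau(f(x_{\xi_i}))=a_i$ for all $i$. Some $\varphi\in\Phi$ extends $f$, and in this coordinate the $t$ words take the values $a_1,\ldots,a_t$. In particular, the words $c_\xi$ are distinct, and they form a $t$-covering code. Thus $\CAN(t,k,q)\le U_t(n,r)$.

Since $2^r\le2q$ and $n\le2t\log_2k$, Theorem~\ref{thm:linear} gives
\[ \CAN(t,k,q)\le2^{40tr^{2/3}}\,t2^t\,q^{t-1}(q+\log_2k)\le2^{42tr^{2/3}}q^{t-1}(q+\log_2k).\]
As $r\le2\log_2q$ and $42\cdot2^{2/3}<70$, this proves \eqref{eq:main}.

It remains to bound the running time for fixed $t$. We follow the two cases in the proof of Theorem~\ref{thm:linear}, noting that $2^n\le(2k)^t$. If $h\le2t$, then $r\le8tr^{2/3}$, so $r\le512t^3$ is bounded. Each greedy step in Lemma~\ref{lem:random} can then examine all $2^{nr}$ linear maps in time polynomial in $k$.

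If $h>2t$, we form the inner family from \eqref{eq:first} and \eqref{eq:second}, using the families already constructed in place of those of minimum size. Their sizes obey the same recursion and hence the same bounds. By \eqref{eq:claim} and \eqref{eq:inner}, each has size polynomial in $q$. Their members are matrices with at most $ch$ rows and at most $m\le2^r$ columns. Since $B\le m$, the objects in Lemmas~\ref{lem:isolate} and~\ref{lem:cover} can also be listed in time polynomial in $q$. Finally, the proof of Lemma~\ref{lem:concat} selects at most $m+2tn$ linear forms. Each is found by testing $2^n$ forms against at most $2^{tn+t}$ pairs, which takes time polynomial in $k$.
\end{proof}

\section{Proof of Corollary~\ref{cor:rate}}\label{sec:lower}

For completeness, we first prove the known inequality \eqref{eq:lower}.

\begin{proof}[Proof of \eqref{eq:lower}]
Let $C\subseteq[q]^N$ be a $t$-covering code with $k$ words. Clearly $N\ge q^t$. Fix $t-2$ words, and keep only the coordinates in which they take their least frequent tuple of values. The remaining $k'=k-t+2$ words then form a $2$-covering code $C'$ of length $N'\le N/q^{t-2}$.

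Let $a$ and $b$ be the two symbols that occur least often in $C'$, and let $\omega(x)$ be the number of entries of $x\in C'$ that lie in $\{a,b\}$. The average of $\omega(x)$ is at most $2N'/q$. Following Hansel \cite{Hansel1964}, forbid one of $a,b$ in each coordinate, independently and uniformly. A word $x$ avoids all forbidden symbols with probability $2^{-\omega(x)}$. At most one word does so, because any two words take the values $(a,b)$ in some coordinate. By convexity,
\[ 1\ge\sum_{x\in C'}2^{-\omega(x)}\ge k'\,2^{-2N'/q}.\]
Hence $N'\ge(q/2)\log_2k'$, and \eqref{eq:lower} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $k\le t(k-t+2)$ for $k\ge t$. Hence $q+\log_2k\le2q+\log_2(k-t+2)$ whenever $q\ge\log_2t$. For such $q$, \eqref{eq:lower} and \eqref{eq:main} give
\[ \frac14\le\frac{\CAN(t,k,q)}{q^{t-1}(q+\log_2k)}\le2^{70t(\log_2q)^{2/3}}=q^{o(1)},\]
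and neither bound depends on $k$. Letting $k\to\infty$ gives the formula for $\rho_t(q)$. The formula for the ratio follows since $\beta_t(q)=\Theta(q^{-t})$. The last assertion is the case $k=2^q$.
\end{proof}

\begin{remark}\label{rem:jamison}
The same restriction argument applies to universal families. Let $n\ge t$, let $\Phi$ be $t$-universal, and write $\F_2^n=W\oplus V$ with $\dim W=t-1$. For each of the $2^{(t-1)r}$ linear maps $W\to\F_2^r$, the members of $\Phi$ extending it restrict to a $1$-universal family on $V$. Such a family has at least $2^r$ members. It also has at least $\dim V$ members, since their first components have no common nonzero kernel vector. Therefore
\[ U_t(n,r)\ge2^{(t-1)r}\max\{2^r,\ n-t+1\}.\]

Now consider the analogous problem for $\F_q$-linear forms on $\F_q^n$ and $\F_q$-subspaces of dimension at most $t$. In each of the $q^{t-1}$ subfamilies, the affine hyperplanes $\{x\in V:\varphi(x)=1\}$ cover $V\setminus\{0\}$ and avoid $0$. By the theorem of Jamison \cite{Jamison1977} and of Brouwer and Schrijver \cite{BS1978}, such a cover has at least $(q-1)\dim_{\F_q}V$ hyperplanes. Hence at least $q^{t-1}(q-1)(n-t+1)$ forms are needed. For fixed $t$, a family of $q^{t+o(1)}$ such forms thus requires $n\le q^{o(1)}$, whereas Theorem~\ref{thm:linear} allows dimension $q=2^r$ over $\F_2$.
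\end{remark}

\section{Concluding remarks}\label{sec:remarks}

We have shown that, for covering arrays of fixed strength over large alphabets, the bound of Fredman--Koml\'os type is correct up to a factor $q^{o(1)}$, and that it is approached by concatenation with additive inner codes. The remaining factor comes from Lemma~\ref{lem:isolate} and from the choice of a block in Case~1.

Some loss in Lemma~\ref{lem:isolate} is unavoidable. Fix a label, apply the definition to $Z=[B]$, delete the isolated position from $Z$, and repeat. The word used in the $i$th step has at most $i$ entries different from $*$. Give each such entry of a word the reciprocal of their number as its weight. Summing these weights over all labels, we obtain $|\cI|\ge K(1+1/2+\cdots+1/B)$. For strength two, on the other hand, the rate suffers no loss at all \cite{GKV1993}.

\begin{problem}
Let $t\ge3$ be fixed. Is $\rho_t(q)$ of order $q^{1-t}$ as $q\to\infty$?
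\end{problem}

Our loss is exponential in $t$. For $t\le(\log_2q)^{1/3}/140$, Theorem~\ref{thm:main} still gives $\rho_t(q)\ge q^{1/2-t}$, but it gives no improvement when $t$ is comparable with $q$. In particular, we do not improve either side of \eqref{eq:hash}, and the question of Li and Shi on the size of $R_q-B_q$ remains open. Corollary~\ref{cor:rate} suggests the following form of it.

\begin{problem}
For which functions $t=t(q)$ does $\rho_t(q)/\beta_t(q)$ exceed a fixed positive power of $q$? Is the ratio $R_q/B_q$ bounded as $q\to\infty$?
\end{problem}

\end{document}
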